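# Fast Carathéodory Sets in Two Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A Carathéodory set summarizes $n$ weighted points in $\mathbb R^d$ by at most $d+1$ of them, reweighted so that the mean is unchanged. Maalouf, Jubran and Feldman compute such a set in $O(nd+d^4\log n)$ time by a recursion of logarithmic depth, as Litterer and Lyons did earlier.

We give a simpler proof that needs no recursion. Add up the points in blocks of $d+1$, run the classical elimination on the block sums, and run it once more on the surviving points. This takes $O(nd+d^4)$ time. The proof is self-contained and does not even call a linear system solver.

With other block lengths, the same procedure gives the general form of their theorem. Any routine that handles $k\ge d+2$ points in time $t(k,d)$ yields an algorithm of running time $O(nd+t(k,d)\log n/\log(k/d))$. This includes $k$ close to $d$, a range that the original analysis does not cover.

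## 1 Introduction and Motivation

Many problems in statistics and numerical analysis depend on their input only through a sum of vectors. Least squares problems depend on a covariance matrix, and quadrature rules are judged by finitely many moments. By Carathéodory's Theorem [3], such a sum is reproduced exactly by a small weighted subset of its terms.

The computational task is as follows. Given $p_1,\dots,p_n\in\mathbb R^d$ and weights $u_i\ge 0$ that sum to one, find weights $w_i\ge0$ that sum to one, at most $d+1$ of them nonzero, with $\sum_i w_ip_i=\sum_iu_ip_i$. The main theorem of Maalouf, Jubran and Feldman [6] solves it in time

$$O\left(nd+t(k,d)\cdot\frac{\log n}{\log(k/d)}\right),\tag{1}$$

where $k\ge d+2$ is a parameter and $t(k,d)$ is the cost of the same task on $k$ points.

### 1.1 Related work

**Elimination.** The classical construction moves the weights along a linear dependency until one of them vanishes. Solving a new linear system for each point takes $O(nd^3)$ time overall; see e.g. [5, 8].

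It is well known in linear programming that the basis update of the simplex method lowers this to $O(nd^2)$; see [1, 7] on finding basic solutions. Bělík, Chan and Narayan [2] obtain the same bound by Givens rotations. Lemma 4 below is this known result, with a short proof. Its pivot rule appears in [2, Eq. (9)].

**Recursive clustering.** The simplest earlier proof of the $O(nd+d^4\log n)$ bound that we know is due to Litterer and Lyons [5, Section 2]. They form $2(d+1)$ clusters, eliminate half of them using their means, and repeat on the remaining points. The algorithm of [6] is essentially the same, with $k$ clusters, as noted in [4]. Both analyses bound the number of rounds and then sum a geometric series for the cost of recomputing the means. We take from these works the idea of treating a whole cluster as one point.

**Combining the two.** Faster elimination has been used inside this recursion [2, 9], which gives Tchernychova's bound of $O(nd+d^3\log(n/d))$. That bound implies $O(nd+d^4)$, so we claim a simpler argument rather than a new record. Computing cluster sums in advance is also not new: to our recollection, Lyons's recombination software stores them in a tree.

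### 1.2 Our contribution

These works leave a basic question: *is the recursion needed at all?* We show that it is not needed for the running times obtained in [6]. We give:

(i) a two-round algorithm with running time $O(nd+d^4)$. For the function $t$ used in [6], this is within (1) for every $k$; see Theorem 6.

(ii) a proof of (1) for an arbitrary routine and every admissible $k$, from the same invariant and with no geometric series; see Theorem 7.

### 1.3 Approach: many small blocks

The recursive algorithms use few clusters, so each cluster is large and many points survive a round. We use many small clusters instead. Elimination costs $O(d^2)$ per vector, which exceeds the cost of reading the vector by a factor of only $d$. Blocks of $d+1$ points cancel this factor.

**Step I:** Cut the input into blocks of at most $d+1$ points and sum each block. This takes $O(nd)$ time.

**Step II:** Eliminate all but $d+1$ of the block sums. This takes $\lceil n/(d+1)\rceil\cdot O(d^2)=O(nd+d^2)$ time.

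**Step III:** At most $(d+1)^2$ points remain. Eliminate all but $d+1$ of them in $O(d^4)$ time.

**Paper organization.** Section 2 fixes notation and states the theorem of [6]. Section 3 gives our algorithm and results, and Section 4 concludes. Appendices A and B contain the proofs.

## 2 Notation and Preliminaries

Let $d\ge 1$, $D=d+1$ and $[n]=\{1,\dots,n\}$. The standard basis of $\mathbb R^D$ is $e_1,\dots,e_D$. Arithmetic operations and comparisons on reals have unit cost, and all hidden constants are absolute.

A *weighted set* $(P,u)$ is a list $p_1,\dots,p_n\in\mathbb R^d$, repetitions allowed, with weights $u_1,\dots,u_n\geq 0$ that sum to one.

**Definition 1 (Carathéodory set).** A *Carathéodory set* of $(P,u)$ consists of at most $d+1$ of the points $p_i$, with weights $w_i\ge0$ such that $\sum w_i=1$ and $\sum w_ip_i=\sum_{i=1}^nu_ip_i$.

We write $t(k,d)$ for the time of a routine that computes a Carathéodory set of up to $k$ points. It includes the time to read $k$ points, so $t(k,d)\ge kd$.

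**Theorem 2 ([6], "Caratheodory-Set Booster").** *For every weighted set of $n$ points in $\mathbb R^d$ and every integer $k$ with $d+2\le k\le n$, a Carathéodory set can be computed in time (1).*

The condition $k\le n$ is part of the input specification in [6]. The routine there is the classical one, with $t(k,d)$ of order $\min\{k^2d^2,kd^3\}=kd^3$. We prove the theorem both for this $t$ and for an arbitrary routine.

It is convenient to work with sums rather than means.

**Definition 3 (Reduction).** A *reduction* of $z_1,\dots,z_m\in\mathbb R^D$ is a vector $x\in[0,\infty)^m$ with at most $D$ nonzero entries such that $\sum_ix_iz_i=\sum_iz_i$.

**Lemma 4 (Elimination).** *A reduction of any $m$ vectors in $\mathbb R^D$ can be computed in $O(mD^2)$ time.*

*Proof.* See Algorithm 2 in Appendix A. ∎

## 3 Simpler Carathéodory Set

Algorithm 1 maintains a family of disjoint intervals of indices, each with a multiplier. Every round cuts the intervals into shorter ones and keeps at most $D$ of the pieces.

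---

**Algorithm 1:** Cut-and-Reduce$(P,u,\ell_1,\dots,\ell_L)$

**Input:** A weighted set $(P,u)$ of $n$ points, and positive integers $\ell_1,\dots,\ell_L$ (block lengths) with $\ell_L=1$.

**Output:** A Carathéodory set of $(P,u)$.

1. Compute the prefix sums of the vectors $v_i:=u_i\cdot(p_i,1)\in\mathbb R^D$. For an interval $I\subseteq[n]$, the sum $v(I):=\sum_{i\in I}v_i$ is now available by one vector subtraction.
2. Set $\mathcal I:=\{[n]\}$ and $y_{[n]}:=1$.
3. For $h=1,\dots,L$:
   - (a) Replace each $I\in\mathcal I$ by a partition of $I$ into $\lceil|I|/\ell_h\rceil$ intervals of length at most $\ell_h$. Each of them inherits the multiplier $y_I$.
   - (b) Compute a reduction $x$ of the vectors $y_Iv(I)$, $I\in\mathcal I$. Set $y_I:=x_Iy_I$, and delete from $\mathcal I$ the intervals with $y_I=0$.
4. Return the points $p_i$ with $\{i\}\in\mathcal I$, with weights $w_i:=y_{\{i\}}u_i$.

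---

**Lemma 5.** *Algorithm 1 returns a Carathéodory set of $(P,u)$. Round $h$ reduces $m_h$ vectors, where $m_1=\lceil n/\ell_1\rceil$ and $m_h\le D\lceil\ell_{h-1}/\ell_h\rceil$ for $h\geq2$. Apart from these reductions, it takes $O(nd+d\sum_hm_h)$ time.*

**Theorem 6 (Two rounds).** *Cut-and-Reduce$(P,u,D,1)$, with the reductions of Lemma 4, computes a Carathéodory set in $O(nd+d^4)$ time.*

*Proof.* Both statements are proved in Appendix B. ∎

Since $\ln(k/d)\le k/d$, we have

$$kd^3\cdot\frac{\ln n}{\ln(k/d)}\ge d^4\ln n .$$

Hence Theorem 6 proves Theorem 2, with the function $t$ of [6], for all $k$ at once. For other routines we only change the block lengths.

**Theorem 7 (Arbitrary routine).** *Let $d+2\le k\le n$, and let any routine with running time $t(k,d)$ be given. With suitable block lengths, and reductions computed by this routine, Algorithm 1 finds a Carathéodory set in time (1).*

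*Proof.* See Appendix B. The proof does not use Lemma 4. ∎

**Small values of $k$.** The proof in [6] charges $nd/2^{i-1}$ for the cluster means of round $i$, which presumes that every round halves the input. For $k=d+2$, a round is only guaranteed to discard one of the $d+2$ clusters, and the corresponding series sums to $\Theta(nd^2)$. This is why we state Theorem 2 as a bound for the problem rather than for that implementation. Algorithm 1 sums the input only once, so the difficulty does not arise.

**Tuning for large $d$.** For $n\ge 2D$, take $k=2D$ and use elimination as the routine in Theorem 7. Then $t(k,d)=O(d^3)$, and the total time is $O(nd+d^3\log n)$, as in [2].

### 3.1 Carathéodory Matrix

The application to least squares follows as in [6, 8].

**Corollary 8.** *Given $A\in\mathbb R^{n\times d}$, a matrix $S$ of at most $d^2+1$ scaled rows of $A$ with $S^TS=A^TA$ can be computed using $O(nd^2+d^8)$ operations, including square roots.*

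*Proof.* Let $a_i^T$ be the $i$th row of $A$. Apply Theorem 6 to the points $a_ia_i^T\in\mathbb R^{d^2}$ with weights $1/n$. Let $S$ have the row $\sqrt{nw_i}\,a_i^T$ for each selected $i$. Then $S^TS=n\sum w_ia_ia_i^T=A^TA$. ∎

## 4 Conclusion and Future Work

Two rounds of classical elimination, one on short block sums and one on single points, compute a Carathéodory set in $O(nd+d^4)$ time. Our results concern exact arithmetic. Future work includes (a) the floating point behavior of the two-round algorithm, for example with directly summed blocks and the rotations of [2], and (b) whether an equally simple method achieves $O(nd+d^3)$ time.

## References

[1] P. A. Beling and N. Megiddo. Using fast matrix multiplication to find basic solutions. *Theoretical Computer Science* 205:307–316, 1998.

[2] F. Bělík, J. Chan and A. Narayan. Efficient and robust Carathéodory-Steinitz pruning of positive discrete measures. arXiv:2510.14916, 2025.

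[3] C. Carathéodory. Über den Variabilitätsbereich der Koeffizienten von Potenzreihen, die gegebene Werte nicht annehmen. *Mathematische Annalen* 64:95–115, 1907.

[4] F. Cosentino, H. Oberhauser and A. Abate. A randomized algorithm to reduce the support of discrete measures. *NeurIPS*, 2020.

[5] C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Annals of Applied Probability* 22(4):1301–1327, 2012.

[6] A. Maalouf, I. Jubran and D. Feldman. Fast and accurate least-mean-squares solvers. *NeurIPS*, 2019. Extended version: arXiv:1906.04705.

[7] N. Megiddo. On finding primal- and dual-optimal bases. *ORSA Journal on Computing* 3(1):63–65, 1991.

[8] S. Nasser, I. Jubran and D. Feldman. Coresets for kinematic data: from theorems to real-time systems. arXiv:1511.09120.

[9] M. Tchernychova. *Carathéodory cubature measures*. DPhil thesis, University of Oxford, 2015.

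## Appendix A. Elimination

The algorithm has slots $0,1,\dots,D$. Slot $r$ holds a vector $b_r$, its index in the input if it has one, and a coefficient $c_r$. Slots $1,\dots,D$ hold a basis of $\mathbb R^D$, and slot $0$ receives the next input vector.

---

**Algorithm 2:** Eliminate$(z_1,\dots,z_m)$

**Input:** Vectors $z_1,\dots,z_m\in\mathbb R^D$.

**Output:** A reduction of these vectors.

1. Set $(b_r,c_r):=(e_r,0)$ for $r\in[D]$, and let $M$ be the $D\times D$ identity matrix.
2. For $i=1,\dots,m$:
   - (a) Set $(b_0,c_0):=(z_i,1)$, $a_0:=-1$ and $(a_1,\dots,a_D)^T:=Mz_i$.
   - (b) Among the $j\in\{0,\dots,D\}$ with $a_j\ne0$, choose one that minimizes $c_j/|a_j|$. Set $\theta:=c_j/a_j$, and then $c_r:=c_r-\theta a_r$ for $r=0,\dots,D$.
   - (c) If $j\ne0$, overwrite slot $j$ with slot $0$, and set $M:=M-(Mz_i-e_j)(e_j^TM)/a_j$.
3. Return $x$, where $x_i:=c_r$ if input $i$ is in slot $r\in[D]$, and $x_i:=0$ otherwise.

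---

**Correctness of Algorithm 2 (proof of Lemma 4).** We claim that after $i$ iterations:

(i) $Mb_r=e_r$ for every $r\in[D]$;

(ii) $c_r\ge0$ for every $r\in[D]$, and $c_r=0$ if slot $r$ has never been overwritten;

(iii) $\sum_{r=1}^Dc_rb_r=z_1+\dots+z_i$.

For $i=m$, (ii) and (iii) say that $x$ is a reduction. All three hold for $i=0$. Assume that they hold before iteration $i$.

By (i), $M$ is the inverse of $(b_1\mid\dots\mid b_D)$. After step (a) we therefore have

$$\sum_{r=0}^Da_rb_r=0\qquad\text{and}\qquad\sum_{r=0}^Dc_rb_r=z_1+\dots+z_i .$$

In step (b), the index $j$ exists because $a_0\neq0$. The first identity shows that this step preserves the second. The choice of $j$ gives $|\theta a_r|\le c_r$ for every $r$, so no coefficient becomes negative and zero coefficients stay zero. Also $c_j$ becomes zero, so discarding the contents of slot $j$ does not change the sum. This proves (ii) and (iii).

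If $j=0$, then (i) is unaffected. Otherwise, let $M'$ be the matrix computed in step (c). For $r\in[D]\setminus\{j\}$ we have $e_j^TMb_r=0$, so $M'b_r=e_r$. We also have $e_j^TMz_i=a_j$, so $M'z_i=Mz_i-(Mz_i-e_j)=e_j$. This proves (i).

**Running time.** An iteration consists of one matrix-vector product, at most one rank-one update, and $O(D)$ further operations. It thus takes $O(D^2)$ time. ∎

## Appendix B. Simpler Carathéodory Set

**Lemma 5 (restated).** *Algorithm 1 returns a Carathéodory set. Its reductions have sizes $m_1=\lceil n/\ell_1\rceil$ and $m_h\le D\lceil\ell_{h-1}/\ell_h\rceil$ for $h\ge2$, and its other steps take $O(nd+d\sum_hm_h)$ time.*

*Proof.* The multipliers are nonnegative, and the identity

$$\sum_{I\in\mathcal I}y_Iv(I)=v([n])=\Big(\sum_{i=1}^nu_ip_i,\ 1\Big)\tag{2}$$

holds initially. Step (a) preserves it because $v$ is additive, and step (b) preserves it by Definition 3.

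Round $h$ ends with at most $D$ intervals, each of length at most $\ell_h$. This gives the bounds on $m_h$. Since $\ell_L=1$, the final intervals are at most $d+1$ singletons, and (2) reads $\sum w_i(p_i,1)=(\sum_iu_ip_i,1)$. This is Definition 1.

The prefix sums take $O(nd)$ time, after which each interval costs $O(d)$. ∎

**Theorem 6 (restated).** *With $(\ell_1,\ell_2)=(D,1)$ and the reductions of Lemma 4, Algorithm 1 computes a Carathéodory set in $O(nd+d^4)$ time.*

*Proof.* By Lemma 5 the output is correct, $m_1\le n/D+1$ and $m_2\le D^2$. By Lemma 4 the total time is $O\big(nd+(m_1+m_2)D^2\big)=O(nd+d^4)$. ∎

**Theorem 7 (restated).** *For $d+2\le k\le n$ and any routine with running time $t(k,d)$, Algorithm 1 with suitable block lengths computes a Carathéodory set in time (1).*

*Proof.* Put $s=\lceil k/D\rceil$, so that $2\le s\le n$. Use the lengths $\ell_h=s^{L-h}$, where

$$L=\lceil\log_sn\rceil\le\frac{2\ln n}{\ln s}.$$

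By Lemma 5 the output is correct, and every round reduces at most $sD<k+D$ vectors.

Each of these vectors is a nonnegative combination of the $(p_i,1)$. It is therefore either zero, and can be dropped, or of the form $\mu_j(q_j,1)$ with $\mu_j>0$. One call reduces up to $k$ such vectors: run the routine on the points $q_j$ with weights proportional to $\mu_j$, and let $x_j$ be the ratio of the new weight to the old one.

While more than $D$ nonzero vectors remain, make such a call on $k$ of them, or on all of them if there are fewer, and rescale them by $x$. The accumulated factors form the required reduction. Each call but the last removes at least $k-D$ vectors, so a round needs at most $\lceil k/(k-D)\rceil$ calls.

**Running time.** Let $\lambda=\ln(k/d)$. Then

$$\Big\lceil\frac{k}{k-D}\Big\rceil\le\frac{4k}{k-d}\le\frac{4(1+\lambda)}{\lambda}\le\frac{16\ln s}{\lambda}.$$

The first inequality uses $k-D\ge(k-d)/2$. The second uses $\lambda\le(k-d)/d$. The third uses $ek/d\le2es\le s^4$.

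Multiplying by $L$ bounds both the number of calls and the number of rounds by $32\ln n/\ln(k/d)$. Beyond the $O(nd)$ time for the prefix sums, each call and each round has $O(kd)$ overhead. Since $kd\le t(k,d)$, the total time is (1). ∎
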